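# The Approximation Threshold of Battery Placement Beyond Weakly-Cyclic Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far closed-form expressions and fast algorithms for placing one unlimited-capacity battery extend beyond trees and weakly-cyclic grids. We use the DC model of Sun, Wei and Yi, with identical lines, spatially uniform costs, self-sufficient buses and limited transmission. Let $\kappa$ be the largest number of lines joining a bus to one component of the rest of the grid. Weakly-cyclic grids are those with $\kappa\le2$. On any grid, the formula for trees estimates the maximum inflow within a factor $\kappa$ and gives a placement with at least $1/\kappa$ of the optimal saving. For every fixed $\kappa\ge3$, we prove four lower bounds for any smaller constant factor, already on $n$-bus grids of maximum degree $\kappa$. Unconditionally, monotone formulas for the inflow need size $2^{n^{\Omega(1)}}$, and two areas joined by $O(\log n)$ tie lines must exchange $n/\mathrm{polylog}\,n$ bits to find the placement. The placement cannot be found in truly subquadratic time unless the Hitting Set conjecture fails. It cannot be found in polylogarithmic space unless all polynomial-time problems can be solved in such space.

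**Index Terms**—DC power flow, battery placement, network topology, lower bounds.

## I. Introduction

A battery lowers generation cost by moving energy from cheap periods to expensive ones. Line limits and Kirchhoff's laws determine how much it can move, so its value depends on its location. Structural results on this choice include the load-shifting analysis of [2] and the submodularity conditions of [3].

Sun, Wei and Yi [1] reduced the placement of one large battery to computing the maximum inflow and outflow of each bus. For identical lines, they obtained a closed-form inflow on trees and a recursive algorithm on weakly-cyclic grids. Their recursion works because at most two lines join a bus to any component of the remaining grid. They left the case of three or more lines open.

Placement can be solved with $n$ linear programs, so NP-hardness is not the obstacle. This separates it from switching and reconfiguration [4], [5], whose hardness comes from discrete choices. The nearest lower bounds inside polynomial time concern distributed linear programming [8] and Markov decision processes. The latter are P-hard to solve [6] and, with exponentially large rewards, to approximate [7]. Those reductions choose coefficients or directed transitions freely. A grid of identical undirected lines offers neither freedom, and we know of no earlier lower bound for the problem of [1].

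In this study we ask what accuracy a formula or a fast algorithm can retain once a third line is allowed. Write $\kappa$ for the number of lines permitted. Under the assumptions of the algorithm in [1], our contributions are as follows.

- We show that the tree formula is accurate within a factor $\kappa$ on every topology.
- For each fixed $\kappa\ge3$, we prove that this factor is optimal for polynomial-size monotone formulas and for protocols that exchange a few numbers per tie line.
- We prove that it is also optimal in truly subquadratic time and in polylogarithmic space, each under a stated complexity assumption.

Weakly-cyclic grids can be solved exactly with nearly linearly many arithmetic operations. Under the Hitting Set conjecture, the best factor for a fast algorithm therefore jumps from $1$ at $\kappa=2$ to $3$ at $\kappa=3$.

The main new ingredient is a network of degree three that enforces a *one-way* inequality between phase angles. It contains the bundle of $\ell$ paths of length $\ell$ familiar from electrical-flow algorithms [9]. The inequalities we feed into it use established techniques: lifting [10]–[13], disjointness across a small cut [14], the Aaronson–Wigderson protocol [15] as applied in [16], and algebraic interactive proofs [17], [18].

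Section II gives the model and Section III states the main results. Section IV constructs the hard grids, Section V treats weakly-cyclic grids, and Section VI concludes. The four reductions are in the appendix. Logarithms are to base two, and $[k]=\{1,\dots,k\}$.

## II. Model

### A. DC Power Flow

The grid is a connected simple graph $G=(N,E)$ with $n$ buses and $m$ lines. In period $t\in[T]$, bus $i$ has demand $d_{i,t}$ and generates between $0$ and $\tilde g_{i,t}$. Its *spare capacity* is $s_{i,t}=\tilde g_{i,t}-d_{i,t}$. The following hold throughout. Together they are Assumptions 1, 2, 3, 5 and 6 of [1], with the line capacity normalized to one.

**Assumption 1 (Homogeneous cost).** Generation in period $t$ costs $c(t)>0$ per unit at every bus, and these costs are distinct.

**Assumption 2 (Identical lines).** Every line has admittance $1$ and capacity $1$.

**Assumption 3 (Sufficient generation and limited transmission).** For all $i$ and $t$, $s_{i,t}>0$ and $d_{i,t}>1$.

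Under phase angles $\theta$, the flow from $i$ to a neighbor $j$ is $\theta_i-\theta_j$. The net injection at $i$ is $(B\theta)_i$, where $B$ is the Laplacian of $G$.

### B. Maxflow Decomposition

With the battery at $b$, the maximum inflow is

$$
\begin{aligned}
F^{\rm in}_{b,t}=\max_\theta\ &\sum_{j\in\mathcal N(b)}(\theta_j-\theta_b)\\
\text{s.t. }&|\theta_i-\theta_j|\le1 &&\forall (i,j)\in E,\\
&-d_{i,t}\le(B\theta)_i\le s_{i,t}&&\forall i\ne b,
\end{aligned}\tag{MIF}
$$

where $\mathcal N(b)$ is the set of neighbors of $b$. The maximum outflow is $\deg b$, attained by $\theta_b=1$ and $\theta_i=0$ elsewhere.

Discharging $u_t$ lowers total generation by $u_t$. As in [1], the *saving* relative to operation without a battery is therefore

$$
R(b)=\max\Big\{\sum_t c(t)u_t:\ \sum_tu_t=0,\ \ -F^{\rm in}_{b,t}-s_{b,t}\le u_t\le\deg b+d_{b,t}\Big\}.\tag{1}
$$

**Definition 1.** A bus $b$ is *$\rho$-optimal* if $R(b)\ge\max_iR(i)/\rho$. A number $\Phi$ is a *$\rho$-estimate* of $F$ if $\Phi\le F\le\rho\Phi$.

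We compare savings because, in a large grid with bounded degrees and demands, all placements have nearly the same total cost [1, Theorem 8].

### C. Link Number

**Definition 2.** Let $\mathcal C_b$ be the set of components of $G-b$. The *link number* of $G$ is the largest number of lines between a bus $b$ and a component in $\mathcal C_b$.

The link number is at most the maximum degree. It equals one exactly for trees. It is at most two exactly for weakly-cyclic graphs, in which no line lies on two cycles.

## III. Theoretical Analysis

### A. The Tree Formula in General Topology

The inflow formula for trees [1, Lemma 4] can be written on any graph:

$$
\hat F_{b,t}=\sum_{C\in\mathcal C_b}\min\Big\{1,\sum_{i\in C}s_{i,t}\Big\}.\tag{2}
$$

Let $\hat R(b)$ be (1) with $\hat F$ in place of $F^{\rm in}$. The *tree rule* selects a bus maximizing $\hat R$.

**Theorem 1.** *If the link number is at most $\kappa$, then $\hat F_{b,t}$ is a $\kappa$-estimate of $F^{\rm in}_{b,t}$, and the tree rule selects a $\kappa$-optimal bus. The rule can be evaluated with $O(m+nT+T\log T)$ arithmetic operations. It can also be evaluated in polylogarithmic space.*

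*Proof.* After fixing $\theta_b=0$, (MIF) separates over $\mathcal C_b$. A component with total spare capacity $\sigma$ delivers at most $\min\{\kappa,\sigma\}\le\kappa\min\{1,\sigma\}$.

Conversely, choose nonnegative injections in the component, within the spare capacities, with total $\min\{1,\sigma\}$. The resulting DC flow is acyclic, so it decomposes into paths ending at $b$. No line carries more than the total, and the flow is feasible.

Dividing a feasible schedule in (1) by $\kappa$ now gives $\hat R\le R\le\kappa\hat R$. This proves the placement guarantee.

One depth-first search, with subtree sums for each period, evaluates (2) at all buses. Once the costs are sorted, (1) is solved greedily in $O(T)$ operations per bus. The rule uses only connectivity, sorting and rational arithmetic, all of which take polylogarithmic space. ∎

For the rest of this section, and in Section IV and the appendix, fix an integer $\kappa\ge3$ and a real $\rho$ with $1\le\rho<\kappa$. Hidden constants may depend on both.

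### B. Closed-Form Expressions

A *monotone formula* is a binary tree whose leaves are spare capacities or real constants and whose gates are arbitrary nondecreasing functions of two real arguments. Its size is its number of leaves. Sums, minima, maxima and positive weights are all allowed, and (2) is such a formula of size $O(n)$.

**Theorem 2.** *For infinitely many $n$, there are an $n$-bus grid of maximum degree $\kappa$, fixed demands and a bus $b$ with the following property. Every monotone formula that gives a $\rho$-estimate of $F_b^{\rm in}$ for all positive spare capacities has size $2^{n^{\Omega(1)}}$.*

The gates and constants may depend on the topology in any way. Weighting by betweenness, effective resistance or any other graph quantity therefore cannot avoid the bound. At maximum degree three, factor $3$ takes linear size, while factor $2.99$ takes size exponential in a power of $n$.

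### C. Information Exchanged Between Areas

Split the buses into two nonempty areas joined by $k$ tie lines. Both operators know the topology, demands and costs. Each knows only its own spare capacities.

The operators can run the tree rule by exchanging $O(kT)$ numbers. Each sends the total spare capacities of the at most $k$ components of its area, and then its best bus and score.

**Theorem 3.** *For infinitely many $n$, there is an $n$-bus grid of maximum degree $\kappa$, with $T=7$ and two areas joined by $O(\log n)$ tie lines, on which every protocol that finds a $\rho$-optimal bus with probability at least $2/3$ exchanges at least $n/\mathrm{polylog}\,n$ bits in the worst case.*

The recursion of [1] represents a whole subnetwork by one number per period. By Theorem 3, a summary good enough to beat the tree rule can require $2^{\Omega(k)}$ bits for an area with $k$ tie lines.

### D. Running Time

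Consider two lists of $L$ vectors in $\{0,1\}^{\eta\log L}$. *Hitting Set* asks whether some vector of the first list is orthogonal to no vector of the second. *Orthogonal Vectors* asks whether some pair, one from each list, is orthogonal. For each problem, the corresponding conjecture says that no single $\varepsilon>0$ permits time $O(L^{2-\varepsilon})$ for every constant $\eta$ [19].

**Theorem 4.** *Let $0<\varepsilon<1$, and consider grids of maximum degree $\kappa$ with $T=7$ and $O(\log n)$-bit rational data.*

1. *If a $\rho$-optimal bus can be found in time $O(n^{2-\varepsilon})$, the Hitting Set conjecture is false.*
2. *If $\rho$-estimates of all maximum inflows can be found in time $O(n^{2-\varepsilon})$, the Orthogonal Vectors conjecture is false.*

Other fine-grained hypotheses were recently refuted [20], but we know of no refutation of these two. The reduction does not use the exponential time hypothesis or its strong form.

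### E. General Centrality Rules

A placement rule need not be monotone. For example, it may subtract and divide distances, path counts and entries of an inverse Laplacian. Every fixed expression of this kind can be evaluated in polylogarithmic space, as can every algorithm in the parallel class NC.

**Theorem 5.** *A deterministic polylogarithmic-space algorithm finds a $\rho$-optimal bus on all grids of maximum degree $\kappa$ with $T=7$ and rational data if and only if every problem in $\mathrm P$ can be solved in polylogarithmic space.*

Since $\kappa$ is arbitrary, Theorems 2–5 apply to every constant factor when the topology is unrestricted.

## IV. Construction of the Hard Grids

Choose $\gamma\le1/\kappa$, with $1/\gamma$ a power of two, such that

$$
\kappa(1-\gamma)^2>\rho(1+\gamma)^2.\tag{3}
$$

### A. Averaging Systems

An *averaging system* has a finite set of variables, including a *source* $r$ and one or more other variables called *terminals*. It also has a list of *rules*

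$$
x_v\le\tfrac12(x_w+x_{w'}).
$$

Taking $w=w'$ gives the rule $x_v\le x_w$. The size $S$ of the system is the number of variables and rules. A *setting* declares each rule enabled or disabled.

**Definition 3.** Fix a setting and a terminal $a$. Let $D_0=\{a\}$. Obtain $D_{j+1}$ from $D_j$ by adding every $v$ that has an enabled rule with $w,w'\in D_j$.

- The terminal is *blocked at depth $h$* if $r\in D_h$.
- The terminal is *open* if some assignment with values in $[0,1]$ satisfies all enabled rules and has $x_a=0$ and $x_r\ge1-\gamma$.

For $K$ a power of two, we also write rules $x_v\le\operatorname{mean}_{z\in[K]}x_{w_z}$. Such a rule abbreviates a binary tree of $K-1$ ordinary rules with fresh auxiliary variables, and it contributes $\log K$ to the depth. Disabling it means disabling its top rule. To show that a terminal is open, we give each auxiliary variable the mean of the values below it.

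### B. From a System to a Grid

Fix a system and a depth bound $h\ge1$. Let $\ell$ be the least power of two with

$$
\ell\ge\frac{\kappa(h+1)(\Delta+6)}{\gamma},\qquad\text{where }\Delta=2\lceil\log((2\ell+\kappa)S)\rceil.\tag{4}
$$

The grid has three kinds of parts.

1. **Hubs.** Each variable has a balanced binary tree with one leaf, called a *port*, for each line attached to it in items 2 and 3. Its diameter is at most $\Delta$.
2. **Valves.** Each rule $x_v\le(x_w+x_{w'})/2$ has a complete binary tree with $\ell$ leaves. One line joins its root to a port of $v$. From each leaf, one path of $\ell$ lines leads to a port of $w$, and another to a port of $w'$. Excluding ports, the valve has $2\ell^2-1$ buses.
3. **Sites.** Each terminal $a$ has a bus $b_a$. One line joins it to a port of $a$. In addition, $\kappa-1$ *feeders*, each a path of $\ell+1$ lines, join it to ports of $r$.

All sites lie in one component, and any other components are discarded. Sites have degree $\kappa$ and all other buses have degree at most three. We have

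$$
n=O(S\ell^2)=O\big(Sh^2\log^2(hS)\big).\tag{5}
$$

The bus data are constant in time.

- Demand is $6\kappa$ at sites and $3$ elsewhere.
- Spare capacity is $3$ on hubs and at the tree leaves of disabled valves. It is $\delta=1/(2\ell^2)$ elsewhere.

Finally, take $T=7$, with $c(t)=t$ for $t\le6$ and $c(7)=M:=14/\gamma$. Assumptions 1–3 hold. The setting affects only the spare capacities.

**Lemma 1 (Valve).** *Let $\theta$ be feasible for (MIF) with the battery at a site. Let $H_v$ be the largest angle on the hub of $v$. Every enabled rule satisfies*

$$
H_v\le\tfrac12(H_w+H_{w'})+\Delta+5.
$$

*Proof.* Divide the valve into layers. Layer $0$ is the port of $v$. It is followed by the levels of the tree, and then by the $\ell$ successive positions on the paths. The last layer consists of $\ell$ ports of $w$ and $\ell$ ports of $w'$.

Let layer $j$ have $n_j$ buses and mean angle $\bar\theta_j$. Each bus of layer $j\ge1$ has one line to layer $j-1$, and all buses of layer $j-1$ have equally many lines to layer $j$. The total flow from layer $j-1$ to layer $j$ is therefore $n_j(\bar\theta_{j-1}-\bar\theta_j)$.

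This flow equals the flow on the root line plus the injections in the intervening layers. It is at most $1+2\ell^2\delta=2$. Hence

$$
\bar\theta_0-\bar\theta_{\rm last}\le2\sum_{j\ge1}\frac1{n_j}=2\Big(1+\frac12+\dots+\frac1\ell+\frac{\ell}{2\ell}\Big)\le5.
$$

Now use $H_v\le\bar\theta_0+\Delta$ and $\bar\theta_{\rm last}\le(H_w+H_{w'})/2$. ∎

Intuitively, the valve has constant resistance and almost no spare generation, so it cannot hold $v$ far above the mean of $w$ and $w'$. In the other direction it tolerates an angle difference of $\ell$, because each leaf can absorb the arriving power by turning down its own generator.

**Lemma 2 (Inflow gap).** *If $a$ is blocked at depth $h$, then $F^{\rm in}_{b_a}+\delta\le1+\gamma$. If $a$ is open, then $F^{\rm in}_{b_a}\ge\kappa(1-\gamma)$.*

*Proof.* Suppose $a$ is blocked, and take feasible angles with $\theta_{b_a}=0$. Then $H_a\le1+\Delta$. Lemma 1 and induction over the sets $D_j$ give $H_r\le(h+1)(\Delta+5)$.

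Suppose a feeder delivers $\varphi$ to $b_a$. Its $\ell$ interior buses inject at most $\delta$ each, so each of its lines carries at least $\varphi-\ell\delta$ toward $b_a$. Summing angle differences and using (4),

$$
\varphi\le\frac{(h+1)(\Delta+5)}{\ell+1}+\frac1{2\ell}\le\frac\gamma\kappa.
$$

The remaining line delivers at most $1$, and $\delta\le\gamma/\kappa$. This proves the first claim.

Now let $x$ show that $a$ is open. Assign angle $\ell x_v$ to the hub of $v$ and to the tree of every valve whose root is attached to it. Assign angle $\ell x_{a'}-1$ to every site $b_{a'}$. Interpolate linearly along all paths.

A valve path carries $x_v-x_w\in[-1,1]$. Site $b_{a'}$ receives $1$ from its hub and

$$
\varphi_{a'}=\frac{\ell(x_r-x_{a'})+1}{\ell+1}\in[-\gamma,1]
$$

from each feeder. All other lines carry nothing, so the line limits hold. The injection limits also hold:

- A hub bus injects an amount in $[-3,3]$.
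- A valve leaf injects $2x_v-x_w-x_{w'}\in[-2,2]$, which is nonpositive if its rule is enabled.
- Site $b_{a'}$ injects $-1-(\kappa-1)\varphi_{a'}\in[-\kappa,0]$.
- Every other bus injects zero.

Finally, $\varphi_a\ge1-\gamma$, so the inflow at $b_a$ is at least $\kappa(1-\gamma)$. ∎

By (3), a $\rho$-estimate of $F^{\rm in}_{b_a}$ exceeds $1+\gamma$ when $a$ is open. It is at most $1+\gamma$ when $a$ is blocked. The same gap appears in the saving.

**Lemma 3 (Placement gap).** *Suppose every terminal is open or blocked at depth $h$, and at least one is open. Then every $\rho$-optimal bus is the site of an open terminal.*

*Proof.* Put $Q(b)=\min\{6(F_b^{\rm in}+s_b),\ \deg b+d_b\}$. Charging $Q/6$ in each of the first six periods and discharging $Q$ in the last saves at least $(M-6)Q$.

Conversely, every feasible schedule has $u_t\le Q$ for all $t$. Its saving is $\sum_t(c(t)-1)u_t\le(M+14)Q$. Thus

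$$
(1-\gamma)MQ(b)\le R(b)\le(1+\gamma)MQ(b).
$$

A bus that is not a site has $Q\le6$. By Lemma 2, a blocked site has $Q\le6(1+\gamma)$ and an open site has $Q\ge6\kappa(1-\gamma)$. The claim follows from (3). ∎

## V. Exact Placement in Weakly-Cyclic Graphs

Exact solvability for link number two is due to [1]. For comparison with Theorem 4, we give a version of their recursion with an explicit operation count.

**Theorem 6.** *On a weakly-cyclic grid, all maximum inflows and an optimal bus can be computed with $O(nT\log n+T\log T)$ arithmetic operations.*

*Proof.* Fix a period. Every block of $G$ is a bridge or a ring. For a block $Z$ and $v\in Z$, let $\mu(Z,v)$ be the maximum inflow to $v$ from the component of $G-v$ containing $Z-v$. Then $F_v^{\rm in}=\sum_{Z\ni v}\mu(Z,v)$.

A bus $i\in Z$ can inject into $Z$ at most

$$
\sigma_i=s_i+\sum_{Z'\ni i,\ Z'\ne Z}\mu(Z',i).
$$

By scaling, it can inject any amount in $[0,\sigma_i]$. For a bridge $\{v,i\}$, this gives $\mu=\min\{1,\sigma_i\}$.

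On a ring of length $\lambda$, number the positions $0,\dots,\lambda$, with $v$ at both ends. Replace a feasible angle sequence by its least concave majorant. Its slopes stay in $[-1,1]$, and the inflow does not decrease. The new injection is zero where the angle was raised, and lies between zero and the old injection elsewhere.

We may therefore assume nonnegative injections $p_i$. Only the two end lines then need checking, so

$$
\mu=\max\Big\{\sum_ip_i:\ 0\le p_i\le\sigma_i,\ \ \sum_iip_i\le\lambda,\ \ \sum_i(\lambda-i)p_i\le\lambda\Big\}.
$$

If $\mu<2$, one of the last two constraints is slack at an optimum and can be dropped. Hence $\mu$ is the minimum of $2$ and the two fractional knapsack values obtained by keeping one constraint each.

Each knapsack is filled in order along the ring. With prefix sums of $\sigma_i$ and $i\sigma_i$, taken twice around the ring, binary search evaluates it for any $v$ in $O(\log\lambda)$ operations.

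Since $\mu(Z,v)$ does not use $\sigma_v$, one upward and one downward pass over the block tree compute all these values. Equation (1) then gives the savings. ∎

## VI. Conclusion

We determined how accurately the approach of [1] can be extended to general grids with identical lines. Link numbers one and two admit exact and fast solutions. For every fixed $\kappa\ge3$, the tree formula loses a factor $\kappa$, and no smaller constant is possible with short monotone formulas or little communication. The same threshold holds for truly subquadratic time and for polylogarithmic space under the stated complexity assumptions.

These are worst-case results. The hard grids need not be planar, and many of their buses have little spare capacity, although it is at least $1/\mathrm{polylog}\,n$ in Theorems 3 and 4. They therefore do not conflict with the degree formula of [1] for large generation capacity. We leave open whether the threshold persists on planar grids.

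## Appendix

### A. Proof of Theorem 2

We use the following lifting theorem. In a *real protocol*, two players repeatedly submit one real number each and learn which is larger. Given a search problem on $\nu$ bits, its *lift* gives Alice pointers $\pi_1,\dots,\pi_\nu\in[\Lambda]$ and Bob tables $y_1,\dots,y_\nu\in\{0,1\}^\Lambda$. They must solve the problem on the bits $y_i(\pi_i)$.

**Lifting theorem** ([12], building on [10], [13]). *There is a constant $C$ such that, for $\Lambda=\nu^C$, a deterministic real protocol solving the lift with $k$ comparisons yields a decision tree solving the original problem with $O(k)$ queries.*

**Step 1: a sparse layered graph.** Let $j$ be large and put $L=4j^2+1$ and $W=L^9$. Let $K$ be the least power of two with $K\ge L/\gamma$. Take layers $0,\dots,L$ of $W$ nodes each. Give every node outside the last layer $K$ arcs, with independent uniform heads in the next layer.

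The probability that some $4j$ nodes span at least $6j$ arcs is at most

$$
((L+1)W)^{4j}(4jK)^{6j}(4j/W)^{6j}=\big(O(L^{16})/W^2\big)^j<1.
$$

Fix a graph with no such set.

Let $\mathrm{cl}(Y)$ be obtained from a node set $Y$ by repeatedly adding any node with at least two arcs into the current set. Then

$$
|Y|\le j\quad\Longrightarrow\quad|\mathrm{cl}(Y)|<4j.\tag{6}
$$

Otherwise, stop the process at $4j$ nodes. At least $3j$ of them were added, and each contributes two arcs inside the set.

**Step 2: a search problem.** Take a source $r$, a terminal $a$ and a variable for each node. Fix a node $v_0$ in layer $0$. The rules are:

- $x_r\le x_{v_0}$;
- for each $v$ outside the last layer, $x_v$ is at most the mean over the heads of its $K$ arcs;
- for each $v$ in the last layer, $x_v\le x_a$.

With all rules enabled, $a$ is blocked at depth $h=L\log K+2$.

Put $\alpha_t=(1-1/K)^{L-t}$, so that $\alpha_0\ge1-\gamma$. Fix $x_r=1-\gamma$ and $x_a=0$. Restrict a node of layer $t$ to the values $\{0,\alpha_t\}$. Restrict an auxiliary variable lying above $2^i$ of that node's arcs to

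$$
\{0,\ (1-2^{-i})\alpha_{t+1},\ \alpha_{t+1}\}.
$$

Encode each restricted variable by two bits, with every bit pair denoting an allowed value. Every assignment violates an ordinary rule, since the rules together imply $x_r\le x_a$. The search problem is to find a violated rule.

**Step 3: the problem needs more than $j-6$ queries.** Otherwise, some decision tree makes at most $j$ queries and reads all bits of the rule it outputs. We describe an adversary for this tree.

When a bit belonging to a node $v$ of layer $t$, or to its auxiliary variables, is first queried, the adversary fixes all of these variables in one of two ways.

- *Low:* they are all zero.
- *High:* $x_v=\alpha_t$, and one arc of $v$ is declared exceptional. The auxiliary variables take the means obtained by giving value $0$ to that arc and $\alpha_{t+1}$ to the others.

The adversary keeps the set $Y$ of low nodes and a set $P$ of nodes promised to be high. Initially $Y=\emptyset$ and $P=\{v_0\}$. The invariant is $\mathrm{cl}(Y)\cap P=\emptyset$.

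It declares $v$ low if $\mathrm{cl}(Y\cup\{v\})\cap P=\emptyset$. Otherwise $v\notin\mathrm{cl}(Y)$, so at most one arc of $v$ enters $\mathrm{cl}(Y)$. It then declares $v$ high, with that arc exceptional, or any arc if none enters. It adds $v$ and the heads of the other arcs to $P$. Both choices preserve the invariant.

Consider a high answer. The set $Z=\mathrm{cl}(Y\cup\{v\})\setminus\mathrm{cl}(Y)$ contains a node of the old set $P$. Every node of $Z$ other than $v$ has at least two arcs into $\mathrm{cl}(Y\cup\{v\})$ and at most one into $\mathrm{cl}(Y)$. It therefore has an arc into $Z$.

Following these arcs gives a path inside $Z$ from the old set $P$ to $v$. By (6), the deepest layer meeting $P$ advances by at most $4j$. After $j$ queries it is at most $4j^2<L$.

Consequently, no node of the last layer is high. Also, $v_0$ is not low, and no nonexceptional arc of a high node leads to a low node. Every rule whose variables have all been fixed is satisfied, a contradiction.

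**Step 4: lifting the system.** Let $\nu=j^{O(1)}$ be the number of bits and let $\Lambda=\nu^C$. Keep $r$ and $a$. Replace each other variable by $\Lambda^2$ copies, one for each choice of pointers for its two bits. Replace each ordinary rule by all rules obtained by choosing a copy of each of its variables. By (5), the grid of this system has $n=j^{O(1)}$ buses.

Alice's pointers select one copy of each variable. Her setting enables exactly the rules among the selected copies, so $a$ is blocked at depth $h$.

Bob's tables give a value to every copy. His setting enables exactly the rules that these values satisfy, so $a$ is open.

Let $s^A$ and $s^B$ be the two vectors of spare capacities. If a monotone formula $\Phi$ gives a $\rho$-estimate of $F_{b_a}^{\rm in}$, Lemma 2 yields $\Phi(s^B)>\Phi(s^A)$.

The players now use the argument of [11]. Call the variable leaves of $\Phi$ live. While at least two are live, choose a subformula $\Psi$ containing between one third and two thirds of them, and compare its two values.

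- If Bob's value is larger, continue inside $\Psi$.
- Otherwise, each player replaces $\Psi$ by their own value for it, and this new leaf is not live.

Bob's value remains larger at the root and is no larger at any non-live leaf. By monotonicity, the last live leaf is a bus $i$ with $s_i^B>s_i^A$.

This bus belongs to a rule enabled by Alice and disabled by Bob. That rule is violated by the bits $y_i(\pi_i)$, so the players have solved the lift with $O(\log|\Phi|)$ comparisons. The lifting theorem and Step 3 give $\log|\Phi|=\Omega(j)=n^{\Omega(1)}$. ∎

In the remaining proofs, the name of a variable also denotes its value.

### B. Proof of Theorem 3

Deciding whether two privately held sets $U,V\subseteq[L]$ intersect takes $\Omega(L)$ bits, even with error probability $1/3$ [21].

Let $q=4^{1/\gamma}$, and let $K$ be the least power of two with $K\ge2\log L$. Two random words in $[q]^K$ agree in at least $\gamma K$ positions with probability at most $2^Kq^{-\gamma K}=2^{-K}$. By a union bound, there are words $w_1,\dots,w_L$ of which any two agree in at most $\gamma K$ positions.

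Take a source $r$, terminals $a_1,\dots,a_L$, a variable $r'$, and variables $y_{z,e},y'_{z,e}$ for $z\in[K]$ and $e\in[q]$. The following rules are always enabled:

$$
y_{z,w_i(z)}\le a_i,\qquad y'_{z,e}\le y_{z,e},\qquad r\le r'.
$$

For each $i$, add two more rules:

$$
r\le\operatorname{mean}_z y_{z,w_i(z)},\quad\text{enabled exactly when }i\notin U,\tag{7}
$$

$$
r'\le\operatorname{mean}_z y'_{z,w_i(z)},\quad\text{enabled exactly when }i\notin V.\tag{8}
$$

If $i\notin U\cap V$, then $a_i$ is blocked at depth $h=\log K+3$.

If $i\in U\cap V$, give value $0$ to $a_i$ and to all $y_{z,w_i(z)}$ and $y'_{z,w_i(z)}$. Give value $1$ to the other terminals and the other $y,y'$ variables, and set $r=r'=1-\gamma$. Every enabled rule (7) or (8) has index different from $i$, so its right side is at least $1-\gamma$. Thus $a_i$ is open.

The second area consists of the hubs of the primed variables, the auxiliary hubs and valves of (8), and the valve of $r\le r'$. The tie lines are the root lines of the valves for $r\le r'$ and $y'_{z,e}\le y_{z,e}$. There are at most $qK+1=O(\log L)$ of them. The first area's data depend only on $U$, and the second area's only on $V$.

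If the sets intersect, Lemma 3 shows that any $\rho$-optimal bus names a common element. The operators can check the named element with $O(\log n)$ further bits. Placement therefore needs $\Omega(L)$ bits, and $L\le n\le L\,\mathrm{polylog}\,L$ by (5). ∎

### C. Proof of Theorem 4

We express the protocol of [15] as an averaging system. Let $U,V$ be the two lists, and put $p=\lceil\sqrt{\eta\log L}\rceil$. Let $K$ be the least power of two with $K\ge2p/\gamma$, and choose a prime $q$ with $K<q\le2K$.

Pad each vector $u$ with zeros and arrange it as a $p\times p$ matrix. Let $u(z)$ be the vector of $p$ polynomials over $\mathbb F_q$, each of degree less than $p$, whose value at $z\in[p]$ is row $z$.

Let $\Pi$ be the set of polynomials of degree at most $2p-2$ that vanish on $[p]$. Since $q>p$, vectors $u$ and $v$ are orthogonal exactly when $\langle u(z),v(z)\rangle\in\Pi$.

Take a source $r$, a terminal $a_u$ for each $u\in U$, and variables $y_{z,\beta,e}$ for $z\in[K]$, $\beta\in\mathbb F_q^p$ and $e\in\mathbb F_q$. Enable all the rules

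$$
y_{z,\beta,\langle u(z),\beta\rangle}\le a_u\qquad(u\in U,\ z\in[K],\ \beta\in\mathbb F_q^p),
$$

$$
r\le\operatorname{mean}_{z\in[K]}y_{z,v(z),\pi(z)}\qquad(v\in V,\ \pi\in\Pi).
$$

If $u$ is orthogonal to some $v\in V$, the choice $\pi=\langle u(z),v(z)\rangle$ blocks $a_u$ at depth $h=\log K+1$.

Otherwise, give value $0$ to $a_u$ and to all $y_{z,\beta,\langle u(z),\beta\rangle}$. Give value $1$ to the other terminals and $y$ variables, and set $r=1-\gamma$. For every $v\in V$ and $\pi\in\Pi$, the polynomials $\pi$ and $\langle u(z),v(z)\rangle$ differ. They agree at no more than $2p-2\le\gamma K$ points, so all rules hold and $a_u$ is open.

The system has size $Lq^{O(p)}=L^{1+o(1)}$. By (5), the grid has $n=L^{1+o(1)}$ buses, and it can be built in time $L^{1+o(1)}$.

If a hitting vector exists, every $\rho$-optimal bus names one by Lemma 3. The named vector can be checked in $O(L\log L)$ time. This proves part 1, with running time $O(L^{2-\varepsilon/2})$ for every fixed $\eta$.

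By Lemma 2, $\rho$-estimates at all sites reveal whether any terminal is blocked, which is whether an orthogonal pair exists. This proves part 2. ∎

### D. Proof of Theorem 5

Each bit of the first optimal bus is computable in polynomial time by linear programming. This proves the "if" direction.

For the converse, we reduce from circuit evaluation, which is complete for P under logarithmic-space reductions [22]. The system below is a gate-by-gate variant of the protocols in [17], [18].

Let the circuit have $L$ gates in topological order, each a constant or a NAND gate. Their values are $g_1,\dots,g_L$, and the output is $g_L$. Put $k=\lceil\log(L+1)\rceil$. Let $K$ be the least power of two with $K\ge2kL/\gamma$, and choose a prime $q$ with $K<q\le2K$.

Identify each index $i$ with its binary expansion in $\mathbb F_q^k$. Let $\chi_i$ be the multilinear polynomial equal to $1$ at $i$ and $0$ at all other Boolean points. Define

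$$
W_t=\sum_{i\le t}g_i\chi_i,\qquad W_0=0.
$$

For $0\le t\le L$, $z\in\mathbb F_q^k$ and $e\in\mathbb F_q$, introduce a variable $y_{t,z,e}$. Call it *correct* if $W_t(z)=e$. Take a terminal $a$ and the rules $y_{0,z,0}\le a$.

Suppose gate $t$ is a NAND of gates $i,j<t$. Let $\Gamma$ be the curve of degree at most two with $\Gamma(0)=z$, $\Gamma(1)=i$ and $\Gamma(2)=j$. For every polynomial $\pi$ of degree at most $2k$ satisfying

$$
e=\pi(0)+\chi_t(z)\big(1-\pi(1)\pi(2)\big),\tag{9}
$$

add the rule

$$
y_{t,z,e}\le\operatorname{mean}_{\tau\in[K]}y_{t-1,\Gamma(\tau),\pi(\tau)}.
$$

For a constant gate, take $i=j=0$ and replace the last factor in (9) by the constant. All rules are enabled.

The polynomial $W_{t-1}\circ\Gamma$ has degree at most $2k$. It satisfies (9) exactly when $y_{t,z,e}$ is correct. This has two consequences.

- By induction, every correct variable of stage $t$ belongs to $D_{1+t\log K}$.
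- In a rule for an incorrect variable, $\pi\ne W_{t-1}\circ\Gamma$, so at most $2k$ of the $K$ terms on the right are correct.

All rules therefore hold if $a$ and the correct variables have value $0$, while incorrect variables of stage $t$ have value $(1-2k/K)^t\ge1-\gamma$.

Take two disjoint copies of this system, indexed by $e\in\{0,1\}$, with terminals $a_e$. Add a source $r$ and the rules $r\le y^{(e)}_{L,L,e}$.

The terminal $a_{g_L}$ is blocked at depth $h=L\log K+2$. The other terminal is open: use the assignment above on its copy, all ones on the remaining copy, and $r=1-\gamma$. By Lemma 3, any $\rho$-optimal bus reveals $g_L$.

The system has size $Lq^{O(k)}=2^{O(\log^2L)}$, and by (5) so does the grid. Its rules can be listed without evaluating the circuit. Each bit of the grid's description can thus be recomputed in space $\mathrm{polylog}\,L$. Running a polylogarithmic-space placement algorithm on this description evaluates the circuit in space $\mathrm{polylog}\,L$. ∎

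## References

[1] R. Sun, E. Wei, and L. Yi, "Optimal battery placement in power grid," arXiv:2507.10123, 2025.

[2] C. Thrampoulidis, S. Bose, and B. Hassibi, "Optimal placement of distributed energy storage in power networks," *IEEE Trans. Autom. Control*, 2016.

[3] J. Qin, I. Yang, and R. Rajagopal, "Submodularity of storage placement optimization in power networks," *IEEE Trans. Autom. Control*, 2019.

[4] K. Lehmann, A. Grastien, and P. Van Hentenryck, "The complexity of switching and FACTS maximum-potential-flow problems," arXiv:1507.04820, 2015.

[5] C. Wallisch, A. Benigni, C. Hartmann, and L. Kellerhals, "Approximability of electrical distribution network reconfiguration for general graphs," arXiv:2607.07600, 2026.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, 1987.

[7] C. Lusena, J. Goldsmith, and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *J. Artif. Intell. Res.*, 2001.

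[8] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[9] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," *STOC*, 2011.

[10] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, 1999.

[11] J. Krajíček, "Interpolation by a game," *Math. Logic Quart.*, 1998.

[12] S. F. de Rezende, J. Nordström, and M. Vinyals, "How limited interaction hinders real communication (and what it means for proof and circuit complexity)," *FOCS*, 2016.

[13] M. L. Bonet, J. L. Esteban, N. Galesi, and J. Johannsen, "On the relative complexity of resolution refinements and cutting planes proof systems," *SIAM J. Comput.*, 2000.

[14] A. Abboud, K. Censor-Hillel, and S. Khoury, "Near-linear lower bounds for distributed distance computations, even in sparse networks," *DISC*, 2016.

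[15] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Trans. Comput. Theory*, 2009.

[16] A. Abboud, A. Rubinstein, and R. Williams, "Distributed PCP theorems for hardness of approximation in P," *FOCS*, 2017.

[17] L. Fortnow and C. Lund, "Interactive proof systems and alternating time-space complexity," *Theoret. Comput. Sci.*, 1993.

[18] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[19] A. Abboud, V. Vassilevska Williams, and J. Wang, "Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs," *SODA*, 2016.

[20] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[21] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, 1992.

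[22] R. E. Ladner, "The circuit value problem is log space complete for P," *SIGACT News*, 1975.
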